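# A note on the holes of chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider chance constraints $P(h(x)\ge g(\xi))\ge 1-\varepsilon$ on a convex set, where $h$ has $m$ upper semicontinuous quasiconcave components. Neither a constraint qualification nor any property of the distribution is assumed. We ask by which factor the risk $\varepsilon$ must be raised, in the worst case, to fill the holes of dimension $k\le m-2$ in the feasible set. Put $r=\lceil m/(m-k-1)\rceil$. For each factor below $r/(r-1)$, we construct a linear chance constraint on a polytope in which a $k$-sphere survives as a retract. Every factor above $\min\{2,m/(k+1)\}$ fills all $k$-dimensional holes. If $r$ is a prime power, an argument of Tverberg type shows that the construction is optimal: no $k$-sphere survives a factor above $r/(r-1)$. We also find the exact factor for cavities of linear chance constraints on $\mathbb R^n$.

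## 1 Introduction

A chance constraint with separated randomness asks that a system $h(x)\ge g(\xi)$ of $m$ inequalities fail with probability at most $\varepsilon$. Most results on the shape of the feasible set concern convexity. They need information on the law of $\xi$, such as generalized concavity [12] or conditions that take effect for small $\varepsilon$ ([9], [11]).

Henrion's note [8] is an exception. It proves path connectedness for every law if $h$ is continuous on a Banach space and its components are strictly quasiconcave and can be made arbitrarily large simultaneously. The last condition is a constraint qualification that excludes compact decision sets and two-sided inequalities. An example in [8] shows that one deterministic linear inequality can already disconnect the feasible set.

We ask how much of a distribution-free statement remains without the constraint qualification. The natural concession is a larger risk. By the union bound, the segment between two decisions of risk at most $\varepsilon$ has risk at most $2\varepsilon$. So doubling the risk joins all components and fills all holes. The question is whether a smaller factor suffices. Holes matter when decisions depend continuously on parameters: a hole of dimension $k$ obstructs the extension of a feasible decision rule from the boundary of a $(k+1)$-dimensional parameter domain to its interior.

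The answer depends on the number of inequalities. A $k$-sphere can survive all factors below $2$ exactly when $m\ge 2k+2$. For $m=2k+1$ and any $k\ge1$, the critical factor for spheres drops to $3/2$, and with still fewer inequalities it falls to values such as $4/3$ and $5/4$. We determine it whenever $k+1\le 4m/5$, whenever $m\le 15$, and in infinitely many further cases. In the remaining cases our bounds differ by less than $1/20$.

We know of no earlier result of this kind for chance constraints, but several ingredients come from elsewhere.

- The passage from decisions to right-hand sides by a continuous selection is the idea of [8].
- Lifetimes of homology classes in metric filtrations are bounded by widths in [1]. Lemma 6 is in that spirit. It uses the cone over a skeleton of the simplex, a construction of Volovikov and Shchepin (see [10], Section 5).
- Lemma 7 adapts the proof of the topological Tverberg theorem ([3], [15], see also [5]) by means of Steenrod's power construction [14]. That Tverberg points depend on parameters in a homologically continuous way is a known principle (see [2]).
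- The convex hull of exponentiated points in Section 3 is borrowed from the hull complex of a monomial ideal [4].

We use reduced singular homology $\tilde H_k$ over a field $\mathbb F$, and standard algebraic topology ([7], and [5] for equivariant cohomology). Inequalities between vectors, the maximum $\vee$ and the minimum $\wedge$ are taken componentwise. We write $\mathbf 1=(1,\dots,1)$ and $|v|=\sum_i|v_i|$. The vector $v_I$ agrees with $v$ on the index set $I$ and vanishes elsewhere. Finally, $\Delta=\{\lambda\in\mathbb R^m_+ : |\lambda|=1\}$. Two known theorems will be needed.

**Theorem 1 (Sklar [13])** *Let $\eta$ be a random vector in $\mathbb R^m$ with marginal distribution functions $F_i$. There is a random vector $\omega$, with each component uniform on $[0,1]$, such that $P(\eta\le y)=P(\omega_i\le F_i(y_i)\ \forall i)$ for all $y$.*

**Theorem 2 (Bárány, Shlosman, Szűcs [3])** *For $m>r\ge2$, the space $C$ of all $(\lambda^1,\dots,\lambda^r)\in\Delta^r$ with pairwise disjoint supports is $(m-r-1)$-connected.*

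## 2 Result

Let $X$ be a convex subset of a normed space, let $h:X\to\mathbb R^m$ have upper semicontinuous quasiconcave components, and let $\eta=g(\xi)$ be any random vector in $\mathbb R^m$. Put
$$V(x)=1-P(h(x)\ge\eta),\qquad M(\varepsilon)=\{x\in X : V(x)\le\varepsilon\}. \tag{1}$$
Let $\varepsilon\le\varepsilon'$. The *$k$-dimensional holes of $M(\varepsilon)$ are filled in $M(\varepsilon')$* if the inclusion induces the zero map on $\tilde H_k$. A *$k$-sphere survives* from $M(\varepsilon)$ to $M(\varepsilon')$ if $M(\varepsilon)$ contains a topological $k$-sphere which is a retract of $M(\varepsilon')$. In that case the holes are not filled over any field.

Let $\kappa_{\mathbb F}(m,k)$ be the infimum of all $c\ge1$ such that, for all data in (1) and all $\varepsilon\in(0,1)$, the $k$-dimensional holes of $M(\varepsilon)$ are filled in $M(c\varepsilon)$. Define $\kappa(m,k)$ in the same way, requiring only that no $k$-sphere survive.

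**Theorem 3** *Let $0\le k\le m-2$, $s=m-k-1$ and $r=\lceil m/s\rceil$. For every field $\mathbb F$,*
$$\frac r{r-1}\ \le\ \kappa(m,k)\ \le\ \kappa_{\mathbb F}(m,k)\ \le\ \min\Big\{2,\frac m{k+1}\Big\}. \tag{2}$$
*Moreover, $\kappa_{\mathbb F}(m,k)=r/(r-1)$ if $r=2$, or $s$ divides $m$, or $s=2$, or $r$ is a power of the characteristic of $\mathbb F$. In particular,*
$$\kappa(m,k)=\frac r{r-1}\quad\text{whenever $r$ is a prime power.}$$
*For $k\ge m-1$, both constants equal $1$.*

*All these assertions remain true if, in the definitions, $\eta$ is required to have independent components and $M(c\varepsilon)$ is replaced by $M(1-(1-\varepsilon)^c)$.*

The last sentence says that, under independence, the probability level $p=1-\varepsilon$ is relaxed to $p^c$.

If $k+1\le4m/5$, then $r\le5$. If $m\le15$, then $r\le 5$ or $s\le2$. So the theorem determines $\kappa$ in both ranges. Some of its values are:

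| | $m=3$ | $4$ | $5$ | $6$ | $7$ | $8$ | $9$ | $10$ |
|---|---|---|---|---|---|---|---|---|
| $k=1$ | 3/2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 |
| $k=2$ | 1 | 4/3 | 3/2 | 2 | 2 | 2 | 2 | 2 |
| $k=3$ | 1 | 1 | 5/4 | 3/2 | 3/2 | 2 | 2 | 2 |
| $k=4$ | 1 | 1 | 1 | 6/5 | 4/3 | 3/2 | 3/2 | 2 |

The following consequence needs no arithmetic hypothesis.

**Corollary 4** *For every field, every $k\ge0$ and every integer $j\ge2$, one has $\kappa_{\mathbb F}(m,k)\ge j/(j-1)$ if and only if $m\ge(k+1)j/(j-1)$. The same holds for $\kappa(m,k)$.*

**Proof.** Necessity follows from the upper bounds in Theorem 3. Conversely, the condition on $m$ is equivalent to $m\le js$. It gives $s\ge 1$ and $r\le j$, so the lower bound in (2) applies. ∎

The lower bound of Theorem 3 is proved in Section 3. For the upper bounds, we first move the problem to $\mathbb R^m$.

Call $R:\mathbb R^m_+\to\mathbb R_+$ *admissible* if it is Lipschitz and nondecreasing, $R(0)=0$, and
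$$R(v\vee w)+R(v\wedge w)\le R(v)+R(w)\qquad\forall v,w. \tag{3}$$
By an *upper set* we mean a nonempty open $U\subseteq(0,\infty)^m$ with $U+\mathbb R^m_+=U$. Write $U_t=\{v\in U : R(v)<t\}$. For fixed $m,k,\mathbb F$, call $c\ge1$ a *filling factor* if
$$\tilde H_k(U_b)\to\tilde H_k(U_d)$$
is zero for all upper sets $U$, all admissible $R$, all $b>0$ and all $d>cb$.

**Lemma 5** *If $c$ is a filling factor, then $\kappa_{\mathbb F}(m,k)\le c$, both in the general and in the independent version.*

**Proof.** In the general version, take $F_i$ and $\omega$ from Theorem 1 and put
$$u_i=1-F_i\circ h_i,\qquad R(v)=P(B(v)),\qquad B(v)=\bigcup_i\{\omega_i>1-v_i\}.$$
Then $V=R\circ u$. Since $F_i$ is nondecreasing and right continuous, $u_i$ is lower semicontinuous and quasiconvex. The function $R$ is Lipschitz because the $\omega_i$ are uniform. It satisfies (3) because $B(v\vee w)=B(v)\cup B(w)$ and $B(v\wedge w)\subseteq B(v)\cap B(w)$. Thus $R$ is admissible.

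In the independent version, take $R(v)=|v|$ and $u_i=\min\{-\log F_i\circ h_i,\,N\}$, with $N$ larger than the levels considered below. Again $u_i$ is lower semicontinuous and quasiconvex. For $t<N$ we have $\{R\circ u\le t\}=M(1-e^{-t})$.

In both versions it suffices to show that, for $t>0$ and $d>ct$, every reduced $k$-cycle $\zeta$ in $\{R\circ u\le t\}$ bounds in $\{R\circ u\le d\}$. Choose $b>t$ with $cb<d$. Then choose $\delta>0$ with $R(v+\delta\mathbf 1)<R(v)+b-t$ for all $v$.

The open sets $\{v : v_i>u_i(x)\ \forall i\}$, $x\in X$, have as their union an upper set $U$. Let $(\chi_x)$ be a locally finite partition of unity on $U$ subordinate to this cover, and put $\sigma(v)=\sum_x\chi_x(v)x$. The map $\sigma:U\to X$ is continuous, and quasiconvexity gives $u(\sigma(v))\le v$.

The continuous functions
$$\psi^n_i(x)=\delta+\inf_{y\in X}\{u_i(y)+n\|x-y\|\}$$
increase to $u_i+\delta$ as $n\to\infty$. Hence the open sets $\{x : \psi^n(x)\in U\}$ increase to $X$, and one of them contains the compact support of $\zeta$. The corresponding $\psi=\psi^n$ maps this support into $U_b$. Therefore $\psi_*\zeta$ bounds in $U_d$, and $\sigma_*\psi_*\zeta$ bounds in $\{R\circ u\le d\}$.

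For $x$ in the support of $\zeta$, we have $u\le u(x)+\delta\mathbf 1$ on the segment from $x$ to $\sigma(\psi(x))$. So $R\circ u<b<d$ on this segment. It follows that $\zeta$ is homologous to $\sigma_*\psi_*\zeta$ in $\{R\circ u\le d\}$. ∎

When verifying a filling factor, we may assume that
$$v\mapsto R(v)-\delta|v|\quad\text{is nondecreasing for some }\delta>0. \tag{4}$$
Indeed, adding a small multiple of $|v|$ to $R$ preserves admissibility, keeps a given cycle inside $U_b$, and only shrinks $U_d$.

**Lemma 6** *Let $n=\min\{k+1,m\}$. Then $2$ and $m/n$ are filling factors over every field.*

**Proof.** Fix $z^0\in U_b$. Moving $z\in U_b$ along straight lines to $z\vee z^0$ and then to $z^0$ contracts $U_b$ inside $U_{2b}$, by (3). So $2$ is a filling factor.

Now let $c=m/n$ and $d>cb$, and assume (4). Choose $\gamma>0$ and $e$ with $cb+m\gamma<e<d$. We construct a curve along which all coordinates contribute equally to $R$.

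Start at $a(0)=0$. To pass from $a(l)$ to $a(l+1)$, raise the coordinates $1,\dots,m$ in turn, each by the amount that increases $R$ by exactly $\gamma$. Interpolate linearly between $a(l)$ and $a(l+1)$. Every coordinate of $a(t)$ is strictly increasing, and $R(a(l))=ml\gamma$.

Suppose that one step raises a coordinate $i\in I$ and leads from $v$ to $v'$. Applying (3) to $v$ and $v'_I$ gives $R(v'_I)-R(v_I)\ge\gamma$. Hence $R(a(l)_I)\ge nl\gamma$ for every $n$-element set $I$. For such $I$ and all $t\ge0$ it follows that
$$R(a(t))\le c\,R(a(t)_I)+m\gamma .$$
If $z\in U_b$ and $z\ge a(t)_I$, then (3) yields
$$R(z\vee a(t))\le R(z)+R(a(t))-R(a(t)_I)\le c\,R(z)+m\gamma<e. \tag{5}$$

For $z\in U_b$, the function $t\mapsto R(z\vee a(t))$ first equals $R(z)$ and then increases strictly to infinity. It takes the value $e$ at a unique $t(z)>0$, which depends continuously on $z$. Put $\pi(z)=z\vee a(t(z))$. Straight lines give a homotopy in $U_d$ from the inclusion of $U_b$ to $\pi$. By (5), the vector $y(z)=\pi(z)-a(t(z))$ belongs to
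$$Q=\{y\in\mathbb R^m_+ : y\text{ has at most }n-1\text{ nonzero coordinates}\}.$$

For $y\in Q$ with $R(y)<e$, let $j(y)$ be the unique point of the form $y+a(t)$ at which $R=e$. The map $j$ is continuous, and $\pi(z)=j(y(z))$. Thus $\pi$ factors through the open subset
$$O=\{y\in Q : R(y)<e,\ j(y)\in U\}$$
of $Q$.

Now $Q$ is a contractible polyhedron of dimension at most $k$, so its triangulations have no nonzero reduced simplicial $k$-cycles. Every compact subset of $O$ lies in a subcomplex, contained in $O$, of a sufficiently fine triangulation. Hence $\tilde H_k(O)=0$, and $\pi$ induces zero on $\tilde H_k$. ∎

Improving $m/(k+1)$ to $r/(r-1)$ amounts to rounding $m/s$ up to an integer. The next lemma makes this possible.

**Lemma 7** *Let $q\ge1$, $r\ge2$ and $m\ge(r-1)(q+1)+1$. Let $W$ be a compact polyhedron of dimension at most $q$, let $E$ be an open subset of a sphere, and let $*\in E$. Suppose that $\Phi:W\times\Delta\to E$ is continuous and that, with $C$ as in Theorem 2,*
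$$\forall w\in W\quad\forall(\lambda^1,\dots,\lambda^r)\in C\quad\exists j:\quad\Phi(w,\lambda^j)=*. \tag{6}$$
*If $r$ is a power of the characteristic of $\mathbb F$, or if $q=1$, then $\Phi$ induces zero on $H_q$.*

**Proof.** First let $r=\ell^a$, where $\ell$ is the characteristic. We may take $\mathbb F=\mathbb F_\ell$ and argue in cohomology. Let $K$ be an Eilenberg–MacLane complex $K(\mathbb F_\ell,q)$ of finite type with $q$-skeleton $S^q$, and let $\iota$ be its fundamental class.

Suppose that $\Phi^*$ is nonzero on some class of $H^q(E)$. Represent this class by a based map $E\to K$, and let $\Psi:W\times\Delta\to K$ be its composition with $\Phi$. By contractibility of $\Delta$ and cellular approximation, $\Psi$ is homotopic to $(w,\lambda)\mapsto f(w)$ for some $f:W\to S^q$ with $f^*\iota\ne0$.

Let $G=(\mathbb Z/\ell)^a$ permute $\{1,\dots,r\}$ by its regular action. Then $G$ acts on $C$ and on the smash power $K^{\wedge r}$. The reduced cohomology of $K^{\wedge r}$ vanishes below degree $rq$. In degree $rq$ it is one-dimensional, so the $\ell$-group $G$ acts trivially on it. By the Serre spectral sequence, a generator extends to a class
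$$\Lambda\in H_G^{rq}(K^{\wedge r},*)$$
in Borel cohomology.

The subspace $(S^q)^{\wedge r}$ is the one-point compactification of the representation $(\mathbb R^q)^r=\mathbb R^q\oplus J^q$, where $J=\{t\in\mathbb R^r : \sum_j t_j=0\}$. On this subspace $\Lambda$ restricts to a Thom class. Its restriction to the diagonal $S^q$ is therefore a nonzero multiple of $\iota\times\chi$, where $\chi\in H^{(r-1)q}(BG)$ is the mod $\ell$ Euler class of $J^q$.

The representation $J$ has no trivial summand. So $\chi$ is a product of nonzero linear forms in the polynomial part of $H^*(BG)$, and $\chi\ne0$. Since $(r-1)q\le m-r$, Theorem 2 shows that the image $\chi_C$ of $\chi$ in $H^*_G(C)$ is nonzero as well.

By (6), the equivariant map
$$W\times C\to K^{\wedge r},\qquad(w,\lambda^1,\dots,\lambda^r)\mapsto\Psi(w,\lambda^1)\wedge\dots\wedge\Psi(w,\lambda^r)$$
sends everything to the base point, so it pulls $\Lambda$ back to zero. Applying the homotopy of $\Psi$ in each factor deforms this map equivariantly to $f(w)\wedge\dots\wedge f(w)$. Hence $f^*\iota\times\chi_C=0$ in
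$$H^*_G(W\times C)=H^*(W)\otimes H^*_G(C).$$
Both factors are nonzero, a contradiction.

Now let $q=1$. It suffices to take $W=\mathbb R/\mathbb Z$ and to prove that $\Phi$ is trivial on the fundamental group. Passing to a face of $\Delta$ and to a component of $E$, we may assume that $m=2r-1$ and that $E$ is connected. Lift $\Phi$ to a map $\tilde\Phi$ from $\mathbb R\times\Delta$ to the universal cover of $E$. Then $\tilde\Phi(t+1,\lambda)=\tau\tilde\Phi(t,\lambda)$ for a deck transformation $\tau$.

Fix a small open ball around $*$. If $\tilde\Phi(t,\cdot)$ sends a vertex of $\Delta$ into a sheet over this ball, call that sheet the *label* of the vertex at time $t$. A vertex keeps its label at nearby times.

Suppose that at some time a vertex has no label and no label occurs $r$ times. List the other $2r-2$ vertices with equal labels consecutive, and pair positions $i$ and $i+r-1$ for $i=1,\dots,r-1$. No pair has a common label, so each of the $r-1$ resulting edges contains a point not mapped to $*$. Together with the unlabelled vertex, these points contradict (6).

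Thus, at any time when no label occurs $r$ times, all vertices are labelled. The set of such times is therefore open, and so is its complement. Hence either all vertices are labelled at all times, or there is a majority label at all times. In the first case all labels are constant in $t$, and in the second the majority label is. In both cases $\tau$ fixes a sheet, so $\tau$ is the identity. ∎

**Lemma 8** *Let $s=m-k-1\ge2$ and $r=\lceil m/s\rceil$. If $s=2$ or $r$ is a power of the characteristic of $\mathbb F$, then $r/(r-1)$ is a filling factor.*

**Proof.** Assume (4), put $e=br/(r-1)$, and let $d>e$. Denote by $[v]$ the orthogonal projection of $v$ onto $\Pi=\{y : \sum_iy_i=0\}$. For $y\in\Pi$ define
$$\beta(y)=y+\inf\{t : y+t\mathbf 1\in U\}\,\mathbf 1,\qquad\varphi(y)=R(\beta(y)).$$
Since $U$ is an upper set, the infimum is finite and is a Lipschitz function of $y$. Also $\beta(y)\in\mathbb R^m_+\setminus U$. By (4), the sets $\{\varphi\le t\}$ are compact.

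The projection maps $U_b$ into $\{\varphi<b\}$. Conversely, for small $\delta>0$, the map $y\mapsto\beta(y)+\delta\mathbf 1$ lifts a given compact subset of $\{\varphi<d\}$ into $U_d$. Two points of $U_d$ with the same projection are joined by a segment in $U_d$. So a cycle in $U_b$ bounds in $U_d$ as soon as its projection bounds in $\{\varphi<d\}$.

Choose a compact polyhedron $Y$ with $\{\varphi\le e\}\subseteq Y\subseteq\{\varphi<d\}$. It suffices to show that $\tilde H_k(Z)\to\tilde H_k(Y)$ is zero for every nonempty compact polyhedron $Z\subseteq\{\varphi<b\}$.

Suppose that this map is nonzero. Let $S=\Pi\cup\{\infty\}\cong S^{m-1}$, $E=S\setminus Z$ and $q=s-1=m-k-2$. By Alexander duality, $H_q(S\setminus Y)\to H_q(E)$ is nonzero. Since $q<m-1$, every class in $H_q(S\setminus Y)$ has a representative avoiding $\infty$. Hence there is a compact $q$-dimensional polyhedron $W\subseteq\Pi\setminus Y$ such that
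$$H_q(W)\to H_q(E)\quad\text{is nonzero.} \tag{7}$$

For $\lambda\in\Delta$ let $N(\lambda)=\{i : \lambda_i=0\}$. Let $w\in W$ and $t\ge0$. The point $\beta(w)-t\lambda$ lies outside $U$ and projects to $w-t[\lambda]$. Therefore $\beta(w-t[\lambda])$ dominates it. Since $\beta$ is also nonnegative, we obtain
$$\varphi(w-t[\lambda])\ge R\big(\beta(w)_{N(\lambda)}\big). \tag{8}$$

Let $D$ be the set of $(w,\lambda)\in W\times\Delta$ for which the right-hand side of (8) is at least $b$. It is closed, being the union over all index sets $I$ of
$$\{w : R(\beta(w)_I)\ge b\}\times\{\lambda : \lambda_I=0\}.$$
Let $\Omega$ be the set of $(w,\lambda)$ such that $[\lambda]\ne0$ and the ray $\{w-t[\lambda] : t\ge0\}$ misses $Z$. It is open, since $Z$ is compact. On $D$ we have $N(\lambda)\neq\emptyset$ and hence $[\lambda]\ne0$. Together with (8), this gives $D\subseteq\Omega$.

Choose a continuous $\theta:W\times\Delta\to[0,\infty]$ equal to $\infty$ on $D$ and to $0$ outside $\Omega$. Then
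$$\Phi(w,\lambda)=w-\theta(w,\lambda)[\lambda]$$
defines a continuous map into $E$ which sends $D$ to $\infty$. Replacing $\theta$ by $\min\{\theta,t\}$, $t\in[0,\infty]$, gives a homotopy in $E$ from $(w,\lambda)\mapsto w$ to $\Phi$. By (7), $\Phi$ is nonzero on $H_q$.

Finally, let $w\in W$ and $(\lambda^1,\dots,\lambda^r)\in C$. Put $v=\beta(w)$, $N_j=N(\lambda^j)$ and $I_j=N_1\cap\dots\cap N_j$. The supports are disjoint, so $I_{j-1}\cup N_j=\{1,\dots,m\}$. By (3),
$$R(v_{I_{j-1}})+R(v_{N_j})\ge R(v)+R(v_{I_j})\qquad(j=2,\dots,r).$$
Adding these inequalities and using $w\notin Y$ gives
$$\sum_{j=1}^rR(v_{N_j})\ge(r-1)R(v)>(r-1)e=rb.$$
So some $(w,\lambda^j)$ lies in $D$, and (6) holds with $*=\infty$. Since $m\ge(r-1)s+1$, Lemma 7 shows that $\Phi$ is zero on $H_q$, a contradiction. ∎

**Proof of Theorem 3.** Lemmas 5 and 6 give the upper bound in (2) and the assertion for $k\ge m-1$. This upper bound equals $r/(r-1)$ if $r=2$ or if $s$ divides $m$, in particular if $s=1$. In the other listed cases, Lemmas 5 and 8 give $\kappa_{\mathbb F}(m,k)\le r/(r-1)$. The lower bound is Theorem 9 below. ∎

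## 3 A limiting example

The lower bound is attained, as a supremum, by the constraint $P(x\le\xi)\ge p$ together with deterministic linear inequalities. This is (1) with $h(x)=-x$ and $g(\xi)=-\xi$.

**Theorem 9** *Let $m,k,r$ be as in Theorem 3, with $k\le m-2$. Let $1\le c<r/(r-1)$ and $p\in(0,1)$. There are a polytope $X\subseteq\mathbb R^m$ and independent, identically distributed Pareto variables $\xi_1,\dots,\xi_m$ such that a $k$-sphere survives from*
$$\{x\in X : P(x\le\xi)\ge p\}\quad\text{to}\quad\{x\in X : P(x\le\xi)\ge p^c\}.$$
*For every sufficiently small $\varepsilon>0$, there are also data of this form for which a $k$-sphere survives from $M(\varepsilon)$ to $M(c\varepsilon)$.*

**Proof.** Since $s\le m\le rs$, we can split $\{1,\dots,m\}$ into $s$ nonempty blocks of at most $r$ elements each. Let $L$ be the $s$-dimensional space of vectors that are constant on each block. Put
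$$\Sigma=\{z\in\Delta : z\text{ has a zero coordinate in every block}\}.$$
Each class of $\mathbb R^m/L\cong\mathbb R^{k+1}$ has exactly one representative whose minimum on every block is zero. This representative depends continuously and positively homogeneously on the class. Thus $\Sigma$ is a $k$-sphere. Subtracting the block minima and normalizing defines a retraction $\rho:\mathbb R^m\setminus L\to\Sigma$.

We claim that
$$v\in L,\quad z\in\Sigma,\quad v\ge z\quad\Longrightarrow\quad|v|\ge\frac r{r-1}. \tag{9}$$
On a block $B$ with $n\le r$ elements, $v$ is constant and $z$ has at most $n-1$ nonzero entries. Hence $|z_B|\le\frac{n-1}n|v_B|\le\frac{r-1}r|v_B|$. Summing over the blocks proves (9).

Choose $T>0$ so large that $\delta=T^{-1}\log(2m+2)$ satisfies $c+m\delta<r/(r-1)$. Define
$$\hat z=(e^{Tz_1},\dots,e^{Tz_m}),\qquad\hat\Sigma=\{\hat z : z\in\Sigma\}.$$
Let $X$ be a polytope with $\operatorname{conv}\hat\Sigma\subseteq X\subseteq[1,\infty)^m$, all of whose points are within distance $1/2$ of $\operatorname{conv}\hat\Sigma$ in the maximum norm. Let the $\xi_i$ be independent with $P(\xi_i\ge e^{Tt})=p^t$ for $t\ge0$. This is a Pareto law. With $u_i(x)=T^{-1}\log x_i$, we have
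$$P(x\le\xi)=p^{|u(x)|}\qquad(x\in X).$$
So the two sets in the theorem are $\{|u|\le1\}$ and $\{|u|\le c\}$. The first contains the sphere $\hat\Sigma$.

Every $x\in X$ satisfies $x\ge x'/2$ for some $x'\in\operatorname{conv}\hat\Sigma$. By Carathéodory's theorem, $x'\ge\hat z/(m+1)$ for some $z\in\Sigma$. Therefore
$$u(x)+\delta\mathbf 1\ge z.$$
If $u(x)\in L$, then also $u(x)+\delta\mathbf 1\in L$, and (9) gives $|u(x)|\ge r/(r-1)-m\delta>c$. Hence $u$ avoids $L$ on $\{|u|\le c\}$, and
$$x\mapsto\widehat{\rho(u(x))}$$
retracts this set onto $\hat\Sigma$.

For the last assertion, choose $c'$ with $c<c'<r/(r-1)$, and apply the construction to $c'$ and $p=1-\varepsilon$. For small $\varepsilon$ we have $(1-\varepsilon)^{c'}\le1-c\varepsilon$, so the retraction is defined on $M(c\varepsilon)$. ∎

The deterministic constraints can be absorbed into $h$. On all of $\mathbb R^m$, take
$$h(x)=-x-\operatorname{dist}_\infty(x,X)\,\mathbf 1 .$$
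Then $-h(x)$ always dominates a point of $X$, and it equals $x$ on $X$. The proof goes through with $u_i=T^{-1}\log(-h_i)$. This $h$ is continuous and concave, so it meets every hypothesis of the connectedness theorem in [8] except the constraint qualification.

We have not proved that the construction is optimal in all cases. The value of $\kappa(m,k)$ remains open when $r$ is not a prime power, $s\ge3$ and $s\nmid m$. The first instance is $6/5\le\kappa(16,12)\le16/13$. In such cases $r\ge6$ and $m/(k+1)<(r-1)/(r-2)$, so the bounds differ by less than $1/((r-1)(r-2))\le1/20$. We also do not know whether $\kappa_{\mathbb F}$ depends on the field. For example, $\kappa_{\mathbb F}(7,3)=3/2$ in characteristic $3$, while in other characteristics we only locate it in $[3/2,7/4]$.

## 4 The linear case and storage level constraints

Now let $X=\mathbb R^n$ and $h(x)=Ax$, where $A$ has rows $a_1,\dots,a_m$. A *cavity* of $M(\varepsilon)$ is a bounded component of its complement. Cavities are the geometric form of holes of dimension $n-1$, and for them the exact factor can be given for each matrix. Put
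$$\alpha(A)=\max_{w\in\Delta}\ \min_{v\ne0}\ \sum_{i:\,a_iv>0}w_i .$$
Comparing $v$ and $-v$ shows that $\alpha(A)\le1/2$. If the rows are positively linearly independent, which is the criterion given in [8] for the constraint qualification, then $\alpha(A)=0$.

**Theorem 10** *For every distribution, each point $x$ in a cavity of $M(\varepsilon)$ satisfies*
$$V(x)\le\frac{\varepsilon}{1-\alpha(A)} .$$
*If $\alpha(A)>0$ and $0<\varepsilon\le1-\alpha(A)$, equality occurs for some distribution and some such $x$. For $m>n$ and $j=\lfloor(m-n+1)/2\rfloor$,*
$$\max_{A\in\mathbb R^{m\times n}}\frac1{1-\alpha(A)}=\frac{n-1+2j}{n-1+j}.$$

**Proof.** Write $\alpha=\alpha(A)$. Given that some inequality fails at $x$, let $w_i$ be the conditional probability that the first failing one has index $i$. Choose $v\ne0$ with $\sum_{a_iv>0}w_i\le\alpha$. A failing inequality with $a_iv\le0$ continues to fail along the ray $x+tv$, $t\ge0$. So $V\ge(1-\alpha)V(x)$ on this ray. The ray meets $M(\varepsilon)$ because the cavity is bounded. This proves the estimate.

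For equality, let $w$ attain the maximum defining $\alpha$. By compactness of the unit sphere, there is $T>0$ such that $\sum_{a_ix\ge1}w_i\ge\alpha$ whenever $\|x\|=T$. Choose $N>0$ with $Ax\ge-N\mathbf 1$ for $\|x\|\le T$, and put $\mu=\varepsilon/(1-\alpha)$. With probability $\mu w_i$, let $\eta_i=1$ and let all other components be $-N$. With probability $1-\mu$, let $\eta=-N\mathbf 1$. Then $V\le\varepsilon$ on the sphere $\|x\|=T$, while $V(0)=\mu>\varepsilon$.

It remains to show that the largest value of $\alpha$ is $j/(n-1+2j)$. By Gale's lemma [6], there are $n-1+2j\le m$ vectors in $\mathbb R^n$, not necessarily distinct, of which at least $j$ lie in every open halfspace bounded by a hyperplane through the origin. Use them as rows with equal weights, and give weight zero to any remaining row. This yields $\alpha\ge j/(n-1+2j)$.

Conversely, let $A$ be any matrix with $\alpha>0$, and let $w$ be a maximizer. Choose $v\ne0$ orthogonal to the $n-1$ rows of largest weight. The sets $\{i : a_iv>0\}$ and $\{i : a_iv<0\}$ each have weight at least $\alpha$, and together they have at most $2j+1$ elements. One of them has at most $j$ elements and so contains an index of weight at least $\alpha/j$. Each of the $n-1$ heaviest rows has at least that weight. Thus $1\ge2\alpha+(n-1)\alpha/j$, as required. ∎

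As an application, take the reservoir model of [8] over $n$ periods, with a lower as well as an upper level constraint. Let $x_i$ be the amount extracted and $\xi_i$ the inflow in period $i$. The requirement is
$$P\Big(\underline l\le l_0+\sum_{j\le i}(\xi_j-x_j)\le\bar l,\quad i=1,\dots,n\Big)\ge1-\varepsilon .$$
Here $A=\binom{B}{-B}$, where $B$ is the invertible matrix of partial sums, so the constraint qualification fails. For every row there is a direction $v$ on which that row alone is positive, and every $v\ne0$ makes some row positive. Hence $\alpha(A)=1/(2n)$. Whatever the law of the inflows, an extraction plan enclosed by feasible plans therefore has risk at most $2n\varepsilon/(2n-1)$. For general systems of $2n$ inequalities, holes of dimension $n-1$ require the full factor $2$, by Corollary 4.
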